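# Total unimodularity is decided by a linear system over GF(2)

Claude

*Autonomous unpublished manuscript*

**Abstract**

With each $\{0,\pm1\}$-matrix we associate an explicit system of linear equations over GF(2), having one unknown for each set of at most five rows and columns. The system linearizes a homogeneous linear complementarity problem modulo two. We prove that it is unsolvable exactly when the matrix is totally unimodular, and that five cannot be replaced by four. The proof uses Seymour's decomposition theorem, but the test computes no decomposition. It follows that total unimodularity can be recognized in $\oplus\mathrm L\subseteq\mathrm{NC}^2$, and that regularity of a binary matroid given by a matrix is $\oplus\mathrm L$-complete. For matrices of convex quadratic programs, and for bipartite rank-symmetric matrices, we also decide in $\oplus\mathrm L$ whether the linear complementarity problem is totally dual integral for every integral right-hand side.

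## 1 Introduction

For a square matrix $M$ and a vector $q$, the linear complementarity problem $\mathrm{LCP}(M,q)$ asks for a vector $z$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z_e(Mz+q)_e=0\ \text{ for all } e.$$

Integrality of its basic solutions for all integral $q$ is characterized by principal unimodularity of $M$ [4, 5]. Sumita, Kakimura and Makino [16] defined total dual integrality of the LCP. They proved that, for sufficient and for rank-symmetric matrices, it holds for all integral $q$ precisely when $M$ is principally unimodular. To use these theorems, one has to recognize the matrices. For the LCP of a linear program with constraint matrix $A$, this amounts to recognizing total unimodularity of $A$, the condition of Hoffman and Kruskal [11].

Seymour's decomposition theorem [15] gives a polynomial-time test for total unimodularity. Truemper [17] obtained cubic running time, and Walter and Truemper [19] implemented a simplified version. These algorithms search for separations of a matroid, recurse, and test the resulting pieces for being graphic or cographic.

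Some related properties have a much simpler kind of test, namely solvability of one linear system over $\mathbb F_2=\mathrm{GF}(2)$. This holds for planar graphs by the Hanani–Tutte theorem [18], and for circle graphs by a theorem of Naji [12]. The result closest to ours is that of Geelen and Gerards [9], who gave such a system for graphic matroids. In a different algebraic direction, Pant and Singh [14] recently used characteristic two to recognize Pfaffian graphs in randomized polynomial time.

Our main result is a linear system over $\mathbb F_2$ that characterizes total unimodularity of $\{0,\pm1\}$-matrices. We start from a theorem of Camion [3]. It can be read as saying that $A$ is totally unimodular if and only if a certain cubic polynomial vanishes on all solutions of a homogeneous LCP modulo two. There may be exponentially many solutions. We prove that if the cubic vanishes on all of them, then it is a combination of the complementarity products with multipliers of degree at most three. This is a Nullstellensatz certificate of degree five. Finding certificates of a fixed degree by linear algebra is a known method [1, 6]. The new point is that a fixed degree suffices for all totally unimodular matrices, and that the least such degree is five.

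The test has no recursion and no randomness, so total unimodularity can be decided in deterministic polylogarithmic parallel time. We know of no earlier algorithm with this property. As a sequential algorithm it is slower than that of [17]. We also obtain the exact complexity of recognizing regular matroids, and a parallel test for total dual integrality of the LCP, over all integral $q$, for two classes of matrices. We do not settle the recognition problem for arbitrary sufficient or rank-symmetric matrices.

Section 2 collects the results that we use. Section 3 defines the linear system, and Section 4 proves the characterization. Section 5 applies it to the LCP, and Section 6 gives the complexity results. Section 7 shows that the degree is optimal.

## 2 Preliminaries

We write $A_{IJ}$ for the submatrix of $A$ with rows $I$ and columns $J$, and $\chi_T$ for the incidence vector of a set $T$.

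### 2.1 Unimodularity and complementarity

An integral matrix is *totally unimodular* if all its minors lie in $\{0,\pm1\}$. A square integral matrix is *principally unimodular* if all its principal minors do. A submatrix is *Eulerian* if each of its rows and columns has an even number of nonzero entries.

**Theorem 2.1** ([3]). *A $\{0,\pm1\}$-matrix is totally unimodular if and only if the entries of every Eulerian submatrix sum to a multiple of four.*

The theorem is often stated for square submatrices. Padding with zero rows or columns gives this form.

A solution $z$ of $\mathrm{LCP}(M,q)$ has *basis* $B$ if $Mz+q$ vanishes on $B$ and $z$ vanishes outside $B$. Following [16], we call $\mathrm{LCP}(M,q)$ *totally dual integral* if the following holds for each integral $r$: whenever $\mathrm{LCP}(M,q)$ and $\mathrm{LCP}(-M^\top,r)$ have solutions with a common basis, they have such solutions with the second one integral.

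A matrix $M$ is *rank-symmetric* if $\operatorname{rank}M_{IJ}=\operatorname{rank}M_{JI}$ for all $I,J$. About *sufficient* matrices we need only that they include every $M$ with $z^\top Mz\ge0$ for all $z$.

**Theorem 2.2** ([16, Theorems 5.5 and 5.11]). *Let $M$ be an integral matrix that is sufficient or rank-symmetric. Then $\mathrm{LCP}(M,q)$ is totally dual integral for all integral $q$ if and only if $M$ is principally unimodular.*

### 2.2 Binary matroids

We refer to [13] for the standard facts in this subsection. A binary matroid $N$ on $E$ is given by its cycle space $Z\subseteq\mathbb F_2^E$. Its cocycle space is $Z^\perp$. It is *cographic* if $Z$ is the cut space of a graph, and *graphic* if $Z^\perp$ is.

Let $N(A)$ be the matroid represented by $[\,I\ \ A\,]$ modulo two. Every binary matroid has this form. It is *regular* if and only if the nonzero entries of $A$ can be signed so that the matrix becomes totally unimodular. The ten-element matroid $R_{10}$ is regular and has no circuit or cocircuit of size less than four. Its single-element deletions are graphic, and its single-element contractions are cographic.

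We use Seymour's theorem in the tree form of Dinitz and Kortsarz, which is also stated in [8].

**Theorem 2.3** ([15, 7]). *For every regular matroid $N$ on $E$, there is a tree whose nodes $k$ carry matroids $N_k$ on sets $E_k$ such that:*

(a) *each $N_k$ is graphic, cographic, or isomorphic to $R_{10}$;*

(b) *for distinct nonadjacent nodes $k,l$, the set $E_k\cap E_l$ is empty, and for adjacent nodes it is empty, a singleton, or a three-element circuit of both matroids;*

(c) *$E$ consists of the elements that lie in exactly one $E_k$, and the cycles of $N$ are the restrictions to $E$ of the vectors on $\bigcup_kE_k$ that restrict to a cycle of every $N_k$.*

The cited statement also permits pieces obtained from $R_{10}$ by deleting elements and adding parallel ones. A piece that lacks an element of $R_{10}$ is graphic. Otherwise, each parallel class can be split off as a graphic piece of rank one. This gives (a).

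## 3 Complementarity modulo two

Let $A=(a_{ij})$ be a $\{0,\pm1\}$-matrix, and let $E$ be the disjoint union of its rows and columns. The *graph of $A$* has vertex set $E$ and an edge $ij$ whenever $a_{ij}\ne0$. Let $\Gamma(e)$ be the set of neighbors of $e$.

**Definition 3.1.** *For $d\ge3$, the system $\mathcal L_d(A)$ has an unknown $\mu(S)\in\mathbb F_2$ for each $S\subseteq E$ with $|S|\le d$. Its equations are*

$$\sum_{f\in\Gamma(e)}\mu(S\cup\{e,f\})=0\qquad(e\in E,\ S\subseteq E,\ |S|\le d-2),\tag{1}$$

$$\sum_{\text{rows }i}\ \sum_{\substack{j,k\in\Gamma(i)\\ j<k}}\mu(\{i,j,k\})\ +\sum_{(i,j):\,a_{ij}=-1}\mu(\{i,j\})=1.\tag{2}$$

To interpret the system, consider a binary matroid with cycle space $Z$, and functions from $Z\times Z^\perp$ to $\mathbb F_2$. The *degree* of such a function is the least degree of a polynomial in the coordinates that represents it. Put

$$g_e(x,y)=x_ey_e,\qquad \mathcal J_d=\Big\{\sum_{e\in E}g_eh_e\ :\ \deg h_e\le d-2\text{ for all }e\Big\}.$$

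We call $(x,y)\in Z\times Z^\perp$ *complementary* if $g_e(x,y)=0$ for all $e$. Every member of $\mathcal J_d$ vanishes on complementary pairs.

For $N(A)$, we take as free coordinates $z_j=x_j$ for the columns $j$ and $z_i=y_i$ for the rows $i$. The remaining coordinates are

$$x_i=\sum_{j\in\Gamma(i)}x_j,\qquad y_j=\sum_{i\in\Gamma(j)}y_i .$$

Thus $g_e=z_e\sum_{f\in\Gamma(e)}z_f$. Modulo two, this is the complementarity product $z_e(Mz)_e$ for $M=\left[\begin{smallmatrix}O&-A^\top\\A&O\end{smallmatrix}\right]$. A pair is complementary exactly when the support of $z$ indexes an Eulerian submatrix. Define

$$\Phi_A=\sum_{\text{rows }i}y_i\Big(\sum_{\substack{j,k\in\Gamma(i)\\j<k}}x_jx_k+\sum_{j:\,a_{ij}=-1}x_j\Big).$$

**Lemma 3.2.** (a) *$A$ is totally unimodular if and only if $\Phi_A$ vanishes on all complementary pairs.*

(b) *$\mathcal L_d(A)$ is unsolvable if and only if $\Phi_A\in\mathcal J_d$.*

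*Proof.* (a): Suppose that a row of an Eulerian submatrix has $k$ nonzero entries, of which $l$ are negative. Half its sum is $k/2-l$, which is congruent to $\binom k2+l$ modulo two because $k$ is even. So $\Phi_A$ equals half the sum of the submatrix modulo two, and Theorem 2.1 applies.

(b): The monomials $\prod_{e\in S}z_e$ with $|S|\le d$ form a basis of the functions of degree at most $d$. Hence $\mu$ is a linear functional on this space. Equations (1) say that it vanishes on $\mathcal J_d$, and (2) says that $\mu(\Phi_A)=1$. Such a functional exists exactly when $\Phi_A\notin\mathcal J_d$. □

The next definition captures $\Phi_A$ without reference to signs or to a basis.

**Definition 3.3.** *A* Camion form *of a binary matroid is a function $\Phi:Z\times Z^\perp\to\mathbb F_2$ that is linear in $y$ and satisfies*

$$\Phi(x+x',y)+\Phi(x,y)+\Phi(x',y)=\sum_{e\in E}x_ex'_ey_e .\tag{3}$$

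We call the left side of (3) the *polarization of $\Phi$ in $x$*. Two Camion forms differ by a bilinear form. Conversely, adding a bilinear form to a Camion form gives a Camion form.

The function $\Phi_A$ is a Camion form of $N(A)$. Indeed, its polarization in $x$ is

$$\sum_iy_i\Big(x_ix'_i+\sum_{j\in\Gamma(i)}x_jx'_j\Big)=\sum_ix_ix'_iy_i+\sum_jx_jx'_jy_j .$$

In particular, every Camion form has degree at most three.

**Lemma 3.4.** *Suppose that a binary matroid has a Camion form in $\mathcal J_d$, where $d\ge2$. Then $\mathcal J_d$ contains every Camion form that vanishes on all complementary pairs.*

*Proof.* It suffices to show that a bilinear form vanishing on all complementary pairs lies in $\mathcal J_2$. We use the familiar argument for uniqueness of totally unimodular signings.

Write the matroid as $N(A)$ and the form as $\sum_{i,j}b_{ij}y_ix_j$. If a row $i$ and a column $j$ are nonadjacent, then $z=\chi_{\{i,j\}}$ is complementary, so $b_{ij}=0$. The vertex set of a chordless cycle also gives a complementary pair, so the $b_{ij}$ on its edges sum to zero.

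Chordless cycles span the cycle space of the graph. Therefore there is $c\in\mathbb F_2^E$ with $b_{ij}=c_i+c_j$ on every edge, and the form equals $\sum_ec_eg_e$. □

## 4 A linear characterization of total unimodularity

We can now state our main theorem.

**Theorem 4.1.** *A $\{0,\pm1\}$-matrix $A$ is totally unimodular if and only if $\mathcal L_5(A)$ has no solution.*

The signs of $A$ enter $\Phi_A$ linearly, so they can also be treated as unknowns. Theorem 4.1 and Lemma 3.2(b) then give the following.

**Corollary 4.2.** *Let $A$ be a $\{0,1\}$-matrix. Consider the identity*

$$\Phi_A+\sum_{(i,j):\,a_{ij}=1}\sigma_{ij}\,y_ix_j=\sum_{e\in E}g_eh_e,\qquad\deg h_e\le3,$$

*as a linear system in the $\sigma_{ij}$ and the coefficients of the $h_e$. It is solvable if and only if $N(A)$ is regular. The matrices $((-1)^{\sigma_{ij}}a_{ij})$ given by its solutions are exactly the totally unimodular signings of $A$.*

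Theorem 4.1 rests on the next proposition.

**Proposition 4.3.** *Every regular matroid has a Camion form in $\mathcal J_5$.*

Section 4.1 treats the pieces in Theorem 2.3. Section 4.2 combines them, with a degree that does not depend on the size of the tree.

### 4.1 Graphic matroids, cographic matroids, and $R_{10}$

For a graph with edge set $E$, choose one end $t(e)$ of each edge $e$. Also choose a linear map $p$ that assigns to each cut $w$ a vertex labeling $p(w)$ with $w_e=p_u(w)+p_v(w)$ for every edge $e=uv$.

**Lemma 4.4.** (a) *A cographic matroid has the Camion form*

$$\sum_eg_e\,p_{t(e)}(x)\ \in\ \mathcal J_3.\tag{4}$$

(b) *A graphic matroid has the Camion form*

$$\sum_eg_e\,p_{t(e)}(y)+\sum_{e<f}g_eg_f\ \in\ \mathcal J_4.\tag{5}$$

*Proof.* (a): The function is linear in $y$. For cuts $x$ and $x'$, the pointwise product of the labelings $p(x)$ and $p(x')$ defines a cut. Its value on $e$ is

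$$x_ex'_e+x_e\,p_{t(e)}(x')+x'_e\,p_{t(e)}(x).$$

This cut is orthogonal to $y$, which is (3).

(b): The first sum is linear in $x$. The polarization of the second sum in $x$ is

$$\sum_{e\ne f}x_ey_e\,x'_fy_f=\Big(\sum_ex_ey_e\Big)\Big(\sum_fx'_fy_f\Big)+\sum_ex_ex'_ey_e=\sum_ex_ex'_ey_e .$$

Thus (3) holds. By symmetry, the polarization of the second sum in $y$ is $\sum_ex_ey_ey'_e$. By (a), with $x$ and $y$ exchanged, the first sum has the same polarization in $y$. Hence (5) is linear in $y$. □

**Lemma 4.5.** *The matroid $R_{10}$ has a Camion form in $\mathcal J_5$.*

*Proof.* Since $R_{10}$ is regular, Lemma 3.2(a) provides a Camion form $\Phi$ that vanishes on complementary pairs. Fix an element $f$.

As $f$ is not a coloop, dropping coordinate $f$ identifies the hyperplane $x_f=0$ with the space of cycle–cocycle pairs of $R_{10}\backslash f$. There $\Phi$ is a Camion form of $R_{10}\backslash f$ that vanishes on complementary pairs. By Lemmas 3.4 and 4.4(b), $\Phi$ agrees on this hyperplane with some $\Phi_1\in\mathcal J_4$.

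In the same way, the hyperplane $y_f=0$ corresponds to $R_{10}/f$. By Lemmas 3.4 and 4.4(a), $\Phi$ agrees on it with some $\Phi_2\in\mathcal J_3$. Since $\deg\Phi\le3$, we obtain

$$\Phi=(1+x_f)\,\Phi_1+x_f(1+y_f)\,\Phi_2+g_f\,\Phi\ \in\ \mathcal J_5.\qquad\square$$

### 4.2 Proof of Theorem 4.1

*Proof of Proposition 4.3.* Let $N$ be regular with cycle space $Z$, and take the tree of Theorem 2.3. Let $Z_k$ be the cycle space of $N_k$. An element outside $E$ is called *shared*. By Theorem 2.3(b), it lies in exactly two of the sets $E_k$.

A *block* is a singleton in $E$ or a nonempty set $E_k\cap E_l$ with $k\ne l$. The blocks are pairwise disjoint, and each $E_k$ is a union of blocks. A block of size three is called a *triangle*.

**Claim 4.6.** *The coordinates $x_e,y_e$ can be defined for shared elements $e$, as linear functions of $x\in Z$ and $y\in Z^\perp$ respectively, so that $x|_{E_k}\in Z_k$ and $y|_{E_k}\in Z_k^\perp$ for all $k$.*

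*Proof of Claim 4.6.* Each cycle has such an extension by Theorem 2.3(c).

Let $y\in Z^\perp$. For $w=(w^k)\in\bigoplus_kZ_k$ and a shared element $t\in E_k\cap E_l$, put $\delta_t(w)=w^k_t+w^l_t$. By Theorem 2.3(c), the functional $w\mapsto\sum_{e\in E}y_ew_e$ vanishes on the common kernel of the $\delta_t$. It therefore equals $\sum_ty_t\delta_t$ for some scalars $y_t$. Restricting this equality to $Z_k$ shows that $y|_{E_k}\in Z_k^\perp$.

To make the extensions linear, choose them on bases of $Z$ and $Z^\perp$. □

From now on, functions are regarded as functions on $Z\times Z^\perp$, and $\mathcal J_d$ refers to $N$. For a block $X$, put $g_X=\sum_{e\in X}x_ey_e$.

**Claim 4.7.** *For every block $X$, we have $g_X\in\mathcal J_2$.*

*Proof of Claim 4.7.* This is clear if $X\subseteq E$. Otherwise let $X=E_k\cap E_l$, and delete the tree edge $kl$. Sum the identities $\sum_{e\in E_{k'}}x_ey_e=0$ over the nodes $k'$ in the component of $k$. Shared elements outside $X$ occur twice or not at all. Hence $g_X$ is a sum of functions $g_e$ with $e\in E$. □

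For a triangle, this controls the sum of the three products $x_ey_e$ but not the individual products. To control these, we change the extension of $x$ nonlinearly. For a triangle $T=\{a,b,c\}$, let $\tau_T=x_ax_b+x_bx_c+x_cx_a$, which is the majority value of $x$ on $T$. Put

$$\hat x=x+\sum_T\tau_T\chi_T,\qquad\hat g_e=\hat x_ey_e .$$

The coordinates of $\hat x$ have degree at most two. Since triangles are circuits, $\hat x|_{E_k}\in Z_k$ for all $k$.

**Claim 4.8.** *For every block $X$, we have $\sum_{e\in X}\hat g_e=g_X$, and $\hat g_e\hat g_f=0$ for distinct $e,f\in X$. Moreover, every $\hat g_e$ lies in $\mathcal J_3$.*

*Proof of Claim 4.8.* For singletons, this follows from Claim 4.7. Let $T=\{a,b,c\}$ be a triangle. Orthogonality to $\chi_T$ gives $y_a+y_b+y_c=0$, and hence $\hat g_a+\hat g_b+\hat g_c=g_T$. At each point, at most one of $\hat x_a,\hat x_b,\hat x_c$ is nonzero, which gives the statement on products.

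It remains to verify that

$$\hat g_a=g_T\,(1+x_b+x_c).$$

Where $g_T=0$, all of $\hat g_a,\hat g_b,\hat g_c$ vanish. Where $g_T=1$, exactly one of them equals one, namely that of the element on which $x$ differs from its majority value. This element is $a$ precisely when $x_b=x_c$. □

Let $\Phi_k$ be the Camion form of $N_k$ given by Lemma 4.4 or 4.5. For a triangle $T\subseteq E_k$, the linear functional $\Phi_k(\chi_T,\cdot)$ on $Z_k^\perp$ vanishes whenever $y|_T=0$, because $(\chi_T,y)$ is then complementary. So this functional equals $\sum_{t\in T}c_{k,t}\,y_t$ for some scalars $c_{k,t}$. Define

$$\Psi_k=\Phi_k+\sum_{T\subseteq E_k}\ \sum_{t\in T}c_{k,t}\,x_ty_t .$$

This is again a Camion form of $N_k$. Since the triangles are disjoint, $\Psi_k(\chi_T,\cdot)=0$ for each triangle $T\subseteq E_k$. Now put

$$\Phi(x,y)=\sum_k\Psi_k(x|_{E_k},\,y|_{E_k}).$$

By Claim 4.6, $\Phi$ is linear in $y$. In its polarization in $x$, each shared element contributes twice. Thus $\Phi$ is a Camion form of $N$.

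We show that $\Phi\in\mathcal J_5$. Applying (3) to one triangle at a time gives

$$\Psi_k(\hat x|_{E_k},\,y|_{E_k})=\Psi_k(x|_{E_k},\,y|_{E_k})+\sum_{T\subseteq E_k}\tau_T\,g_T .$$

Each triangle belongs to two nodes, so the extra terms cancel in the sum over $k$. Therefore

$$\Phi=\sum_k\Psi_k(\hat x|_{E_k},\,y|_{E_k}).$$

The terms $c_{k,t}\hat g_t$ lie in $\mathcal J_3$ by Claim 4.8. For the terms $\Phi_k(\hat x|_{E_k},y|_{E_k})$ there are three cases.

- If $\Phi_k$ is given by (4), each summand is some $\hat g_e\in\mathcal J_3$ times a linear function of $\hat x$. That factor has degree at most two, so the summand lies in $\mathcal J_5$.
- If $\Phi_k$ is given by (5), the first sum lies in $\mathcal J_4$. By Claim 4.8, the second sum equals $\sum g_Xg_{X'}$, taken over unordered pairs of distinct blocks of $E_k$. This lies in $\mathcal J_4$ by Claim 4.7.
- If $N_k\cong R_{10}$, then $E_k$ contains no triangle. So $\hat x|_{E_k}=x|_{E_k}$ is linear, and $\hat g_e\in\mathcal J_2$ for $e\in E_k$ by Claim 4.7. The multipliers from Lemma 4.5 still have degree at most three, so the term lies in $\mathcal J_5$.

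Hence $\Phi\in\mathcal J_5$. □

*Proof of Theorem 4.1.* If $\mathcal L_5(A)$ is unsolvable, then $\Phi_A\in\mathcal J_5$ by Lemma 3.2(b). So $\Phi_A$ vanishes on complementary pairs, and $A$ is totally unimodular by Lemma 3.2(a).

Conversely, let $A$ be totally unimodular. Then $N(A)$ is regular, and $\Phi_A$ vanishes on complementary pairs. Proposition 4.3 and Lemma 3.4 give $\Phi_A\in\mathcal J_5$. Hence $\mathcal L_5(A)$ is unsolvable. □

## 5 Total dual integrality of the linear complementarity problem

We apply Theorem 4.1 to one subclass of each of the two classes in Theorem 2.2.

### 5.1 Convex quadratic programs

**Theorem 5.1.** *Let $M=\left[\begin{smallmatrix}Q&-A^\top\\A&O\end{smallmatrix}\right]$ be integral, with $Q$ symmetric and positive semidefinite. Then $\mathrm{LCP}(M,q)$ is totally dual integral for all integral $q$ if and only if the following conditions hold:*

(a) *$Q=C^\top C$ for a $\{0,\pm1\}$-matrix $C$ with no zero row and at most one nonzero entry in each column;*

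(b) *$D=\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$ is a $\{0,\pm1\}$-matrix and $\mathcal L_5(D)$ is unsolvable;*

(c) *no component of the graph of $D$ contains two rows of $C$.*

*Proof.* The matrix $M$ is sufficient. By Theorem 2.2, it is enough to show that (a)–(c) characterize its principal unimodularity.

If $M$ is principally unimodular, the diagonal entries of $Q$ are $0$ or $1$. Then $Q$ is the Gram matrix of zero and unit vectors with integral inner products. Any two of the unit vectors are orthogonal or equal up to sign, which gives (a). So we may assume (a) in both directions.

Take a set $I$ of rows and a set $J$ of columns of $A$. In the corresponding principal submatrix of $M$, replace the zero block by $\varepsilon$ times the identity. The determinant becomes

$$\varepsilon^{|I|}\det\big(Q_{JJ}+\varepsilon^{-1}A_{IJ}^\top A_{IJ}\big).$$

Apply the Cauchy–Binet formula and let $\varepsilon\to0$. The principal minor of $M$ equals

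$$\sum_R(\det D_{I\cup R,\,J})^2,$$

where $R$ ranges over the sets of $|J|-|I|$ rows of $C$. So $M$ is principally unimodular if and only if $D$ is totally unimodular and each such sum has at most one nonzero term. By Theorem 4.1, the first condition is (b). We show that the second is (c).

A nonsingular submatrix of $D$ has equally many rows and columns in each component of the graph of $D$. Under (c), this determines $R$ from $I$ and $J$.

If (c) fails, take a shortest path among those joining two distinct rows of $C$. It is induced, and its inner rows belong to $A$. Let $I$ and $J$ be its inner rows and its columns. Each end of the path, taken as $R$, gives a nonsingular triangular matrix. So the sum has two nonzero terms. □

### 5.2 Bipartite rank-symmetric matrices

**Theorem 5.2.** *Let $M=\left[\begin{smallmatrix}O&B\\A&O\end{smallmatrix}\right]$ be integral and rank-symmetric. Then $\mathrm{LCP}(M,q)$ is totally dual integral for all integral $q$ if and only if $M$ is a $\{0,\pm1\}$-matrix and both $\mathcal L_5(A)$ and $\mathcal L_5(B)$ are unsolvable.*

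*Proof.* A principal minor of $M$ is $\pm\det A_{IJ}\det B_{JI}$ if $|I|=|J|$, and zero otherwise. By rank-symmetry, the two factors vanish together. Hence $M$ is principally unimodular exactly when $A$ and $B$ are totally unimodular. Now apply Theorems 2.2 and 4.1. □

## 6 Complexity of recognition

The class $\oplus\mathrm L$ consists of the problems decided by the parity of the number of accepting paths of a nondeterministic logspace machine. It is contained in $\mathrm{NC}^2$ and contains solvability of linear systems over $\mathbb F_2$ [2]. It is closed under logspace Turing reductions [10]. The parity of the number of paths between two vertices of a topologically ordered acyclic digraph is its standard complete problem.

**Theorem 6.1.** *The following problems belong to $\oplus\mathrm L$, and hence to $\mathrm{NC}^2$:*

(a) *deciding whether an integral matrix is totally unimodular;*

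(b) *deciding, for a matrix $M$ promised to be as in Theorem 5.1 or 5.2, whether $\mathrm{LCP}(M,q)$ is totally dual integral for all integral $q$;*

(c) *deciding whether the column matroid of a matrix over $\mathbb F_2$ is regular.*

*Problem* (c) *is $\oplus\mathrm L$-complete under logspace reductions.*

*Proof.* (a): Reject if some entry lies outside $\{0,\pm1\}$. Otherwise, $\mathcal L_5(A)$ has $O(|E|^5)$ unknowns and $O(|E|^4)$ equations, and it can be written down in logarithmic space.

(b): If the matrix $C$ of Theorem 5.1 exists, its rows are the distinct nonzero rows of $Q$ up to sign. So it can be found and checked in logarithmic space. Two vertices of a graph are connected exactly when the sum of their unit vectors lies in the $\mathbb F_2$-span of the edge vectors. The remaining conditions are instances of (a).

(c): Solvability queries determine the lexicographically first column basis and the coordinates of the other columns in it. This presents the matroid as $N(A)$, and Corollary 4.2 applies.

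For hardness, take an acyclic digraph on $1,\dots,n$, in topological order, with $n\ge2$. Let $U$ be the identity plus its adjacency matrix over $\mathbb F_2$. Then $b=(U^{-1})_{1n}$ is the parity of the number of paths from $1$ to $n$. With $e_i$ denoting unit vectors, consider the column matroid of

$$\begin{bmatrix}U&O&(e_n\ \ e_1\ \ e_1)\\O&I_3&K\end{bmatrix},\qquad K=\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix}.$$

This matroid is $N(A)$, where $A$ consists of the row $(b,1,1)$, rows of the form $(*,0,0)$, and the rows of $K$.

If $b=1$, the matroid has the dual Fano matroid as a minor and is not regular. If $b=0$, then $A$ arises from $K$ by repeating a row and adding unit and zero rows. Since $N(K)$ is the cycle matroid of $K_4$, the matroid is then regular. As $\oplus\mathrm L$ is closed under complement, hardness follows. □

## 7 Optimality of the degree

We finish by showing that sets of size five are necessary in Theorem 4.1.

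**Proposition 7.1.** *No Camion form of $R_{10}$ lies in $\mathcal J_4$. Consequently, $\mathcal L_4(A)$ is solvable for some totally unimodular $5\times5$ matrix $A$.*

*Proof.* The matroid $R_{10}$ is obtained from the vertex–edge incidence matrix of $K_{3,3}$ by appending an all-ones column $f$ [13]. Index the edges by $(i,j)\in\mathbb Z_3^2$.

Let $\mathbb F_4=\{0,1,\omega,\bar\omega\}$, and write $\bar\alpha=\alpha^2$, $\operatorname{Tr}\alpha=\alpha+\bar\alpha$ and $\nu_\alpha=\alpha\bar\alpha$. The cycles and cocycles of $R_{10}$ are

$$x_f=s,\quad x_{ij}=s+\operatorname{Tr}(\alpha\omega^{i+j}+\beta\omega^{i-j}),\qquad y_f=r,\quad y_{ij}=r+\operatorname{Tr}(u\omega^i+v\omega^j),$$

with $s,r\in\mathbb F_2$ and $\alpha,\beta,u,v\in\mathbb F_4$.

Extend scalars to $\mathbb F_4$. The functions $s,\alpha,\bar\alpha,\beta,\bar\beta,r,u,\bar u,v,\bar v$ form a basis of the linear functions, and squaring permutes them. So their square-free monomials of degree at most $d$ form a basis of the functions of degree at most $d$.

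Give $\alpha,\beta,u,v$ the weights $(1,1),(1,-1),(1,0),(0,1)$ in $\mathbb Z_3^2$. Give their conjugates the opposite weights, and give $s,r$ weight zero. Collecting terms of equal weight shows that every $g_e$ is a linear combination of $sr$, the four functions

$$G_1=su+\alpha\bar v+\beta v,\quad G_2=sv+\alpha\bar u+\bar\beta u,\quad G_3=r\alpha+\bar\beta\bar u+\beta\bar v,\quad G_4=r\beta+\bar\alpha\bar u+\alpha v,$$

and their conjugates.

Put $P=\alpha\beta u$, $R=\alpha\bar\beta v$, $X=\alpha\bar u\bar v$ and $Y=\beta\bar uv$. Define a linear functional $\mu$ on the functions of degree at most four by the following values:

- $\omega$ on $P,\ R,\ X,\ Y,\ rP,\ rR$;
- $\bar\omega$ on $sX,\ sY$;
- $1$ on $sP,\ sR,\ rX,\ rY,\ s\nu_v,\ r\nu_\beta,\ \nu_\alpha\nu_u,\ \nu_\alpha\nu_v,\ \nu_\beta\nu_u$.

Conjugates of these monomials receive the conjugate values, and all other monomials receive zero. Thus $\mu$ vanishes on multiples of $sr$ and on monomials of nonzero weight.

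For each $G_k$, exactly six monomials of degree at most two have the opposite weight. The table lists their products with $G_k$.

| Function | Multipliers | Products |
|---|---|---|
| $G_1$ | $\bar u,\ s\bar u,\ r\bar u$ | $s\nu_u+X+Y,\quad s\nu_u+sX+sY,\quad sr\nu_u+rX+rY$ |
| $G_1$ | $\alpha\beta,\ \bar\alpha v,\ \bar\beta\bar v$ | $sP+\bar R+R,\quad s\bar X+\nu_\alpha\nu_v+\bar R,\quad s\bar Y+R+\nu_\beta\nu_v$ |
| $G_2$ | $\bar v,\ s\bar v,\ r\bar v$ | $s\nu_v+X+\bar Y,\quad s\nu_v+sX+s\bar Y,\quad sr\nu_v+rX+r\bar Y$ |
| $G_2$ | $\alpha\bar\beta,\ \bar\alpha u,\ \beta\bar u$ | $sR+\bar P+P,\quad s\bar X+\nu_\alpha\nu_u+\bar P,\quad sY+P+\nu_\beta\nu_u$ |
| $G_3$ | $\bar\alpha,\ r\bar\alpha,\ s\bar\alpha$ | $r\nu_\alpha+\bar P+\bar R,\quad r\nu_\alpha+r\bar P+r\bar R,\quad sr\nu_\alpha+s\bar P+s\bar R$ |
| $G_3$ | $\bar u\bar v,\ \beta u,\ \bar\beta v$ | $rX+\bar Y+Y,\quad rP+\nu_\beta\nu_u+\bar Y,\quad rR+Y+\nu_\beta\nu_v$ |
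| $G_4$ | $\bar\beta,\ r\bar\beta,\ s\bar\beta$ | $r\nu_\beta+\bar P+R,\quad r\nu_\beta+r\bar P+rR,\quad sr\nu_\beta+s\bar P+sR$ |
| $G_4$ | $\bar uv,\ \alpha u,\ \bar\alpha\bar v$ | $rY+\bar X+X,\quad rP+\nu_\alpha\nu_u+\bar X,\quad r\bar R+X+\nu_\alpha\nu_v$ |

Since $1+\omega+\bar\omega=0$, the functional vanishes on each product, and hence also on its conjugate. So $\mu$ vanishes on $\mathcal J_4$.

Finally, consider

$$\Phi_0=r\nu_\alpha+r\nu_\beta+P+\bar P+R+\bar R .$$

The sum of $x_{ij}x'_{ij}y_{ij}$ over all $(i,j)$ is the weight-zero part of this product. That part is $ss'r$ plus the polarization of $\Phi_0$ in $x$. The element $f$ contributes another $ss'r$, so $\Phi_0$ is a Camion form.

We have $\mu(\Phi_0)=0+1+1+1=1$. The only bilinear monomial of weight zero is $sr$, so $\mu$ vanishes on bilinear forms. Thus $\mu$ takes the value one on every Camion form, and none of them lies in $\mathcal J_4$. The last assertion follows from Lemma 3.2(b), applied to a totally unimodular $A$ with $N(A)\cong R_{10}$. □
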